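\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Cyclic Pattern of the One-dimensional Ternary Ohta--Kawasaki Energy and the Limits of Its Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We study the cyclic pattern $ABC\cdots ABC$ for the sharp interface ternary Ohta--Kawasaki energy on a circle. When the layer widths are uniform and the interfacial energy is ignored, the problem is to arrange $n$ charged balls of each of three types. We prove a sharp lower bound showing that the cyclic arrangement is optimal for all volume fractions and all admissible interaction matrices, as conjectured by Xu and Du. We then construct examples that mark the limits of this statement. With more than three types, or with three types in unequal numbers, no arrangement is optimal for all parameters. Among the kernels $(-\Delta)^{-s}$, $s>0$, the statement holds only for $s=1$. Any nonzero continuous short range correction to the Coulomb potential that obeys suitable power bounds destroys it on a circle of some length. When the widths are free and the matrix has rank two, we prove that a cyclic local minimizer must have uniform widths, which answers a second question of Xu and Du. These widths are locally optimal exactly when one explicit inequality holds, and the inequality fails on an open set of admissible matrices.

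\section{Introduction}

A melt of $ABC$ triblock copolymers separates into microscopic domains, each rich in one type of monomer. The ternary Ohta--Kawasaki (O--K) free energy \cite{OK,NO,RW1} describes these domains through a competition between interfacial tension and a Coulomb-like interaction. In its 1-D sharp interface form, the circle $\mathbb R/\mathbb Z$ is partitioned into finite unions of intervals $\Omega_1,\Omega_2,\Omega_3$, occupied by $A,B,C$, with prescribed lengths $\omega_i>0$. The energy is
\begin{equation}\label{J}
J=\sum_{i<j}c_{ij}\,\#(\partial\Omega_i\cap\partial\Omega_j)+\sum_{i,j}\gamma_{ij}\int_{\Omega_i}\int_{\Omega_j}G(x-y)\,dy\,dx .
\end{equation}
Here the tensions $c_{ij}$ satisfy the triangle inequalities, and $G$ is the periodic Green's function, equal to $\frac12(x-\frac12)^2-\frac1{24}$ on $[0,1]$. Xu and Du \cite{XD} interpret $f_{ij}=\omega_i\gamma_{ij}\omega_j$ as the interaction strength between charges of types $i$ and $j$. They call $f=[f_{ij}]$ \emph{admissible} if it is symmetric and positive semi-definite with $f\vec1=\vec0$, where $\vec1=[1,1,1]^{\rm T}$.

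A configuration is specified by its pattern, which is the order of the layers, and by the layer widths. The widths are \emph{uniform} if layers of the same type are equally wide. Ren and Wei \cite{RW2} showed, for the matrix they had derived, that the cyclic pattern $(ABC)^n$ with uniform widths is a local minimizer. They conjectured that global minimizers are cyclic, but Xu and Du found parameters for which other patterns have lower energy. In explaining when the cyclic pattern is favored, Xu and Du left two questions open.
\begin{itemize}
\item Take $n$ layers of each type with uniform widths. These can be replaced by tightly packed balls carrying point charges. Does the cyclic order minimize the long range term for every admissible $f$ and every $\{\omega_i\}$? This is \cite[Conjecture B.3]{XD}.
\item Fix the cyclic order and let the widths vary. Must a local minimizer have uniform widths \cite[Section 6.2.1]{XD}?
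\end{itemize}

We answer the first question affirmatively in Theorem \ref{thm:balls}. For matrices of rank two, our lower bound also assigns a positive cost to each defect in the order. We then examine how far the result extends. Positive semi-definiteness is necessary (Proposition \ref{prop:psd}). Among systems with at least three types, an arrangement that is optimal for all parameters exists only for three types in equal numbers (Theorem \ref{thm:types}). The kernel is equally rigid (Theorems \ref{thm:frac} and \ref{thm:short}): six balls suffice to rule out the screened Coulomb kernel and every $(-\Delta)^{-s}$ with $0<s\ne1$. If the length of the circle may vary, they also rule out every nonzero continuous short range correction satisfying the bounds \eqref{Rbound}.

We answer the second question affirmatively for all admissible matrices of rank two. Theorem \ref{thm:widths} also determines exactly when the uniform widths are locally optimal. This is always so for the matrices of Ren--Wei and Nakazawa--Ohta. For an open set of other admissible matrices, $J$ has no cyclic local minimizer with $n\ge2$, whatever the tensions. Thus the first result does not extend to layers of variable width.

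Section \ref{sec:back} reviews earlier work. Section \ref{sec:balls} proves the lower bound for charged balls, and Section \ref{sec:limits} contains the examples that limit it. Section \ref{sec:widths} treats the layer widths, and Section \ref{sec:disc} lists remaining questions. Two calculations are given in the appendices.

\section{Background and related studies}\label{sec:back}

\subsection{Binary systems}

With two phases the pattern must alternate, so only the widths are in question. Periodicity of 1-D minimizers was proved in various settings by M\"uller \cite{Mu}, Ren and Wei \cite{RW0}, and Chen and Oshita \cite{CO}. Giuliani, Lebowitz and Lieb \cite{GLL} proved it for all integrable completely monotone kernels, by writing them as mixtures of exponentials. We use the same decomposition in Section \ref{sec:kernel}. For recent progress on binary lamellae in higher dimensions, see \cite{Re}.

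Discrete binary problems are also insensitive to the kernel. The lattice ground states of Hubbard \cite{Hu} and of Pokrovsky and Uimin \cite{PU} are common to a large class of convex repulsions. B\'etermin, Kn\"upfer and Nolte \cite{BKN} proved that alternating chains are equally spaced for a range of power laws, and conjectured universal optimality in the sense of Cohn and Kumar \cite{CK}. For two types of charged balls in equal numbers, the alternating order is optimal by \cite[Proposition B.1 and Remark B.2]{XD}.

\subsection{Ternary systems}

Throughout, $\{i,j,l\}=\{1,2,3\}$ whenever the three indices occur together. An admissible matrix is determined by the numbers $g_l=-f_{ij}$, since $f_{ii}=g_j+g_l$. We will need
\begin{equation}\label{ST}
S=\sum_i\omega_if_{ii}=\sum_i(1-\omega_i)g_i,\qquad
T=\sum_{i<j}\omega_i\omega_jf_{ll}=\sum_i\omega_i(1-\omega_i)g_i .
\end{equation}
Up to positive factors, the matrices derived by Ren and Wei and by Nakazawa and Ohta are, respectively \cite[Section 5.1]{XD},
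\begin{equation}\label{choices}
g=(\omega_1,\omega_2,\omega_3)\qquad\text{and}\qquad g=(2\omega_1+3\omega_2,\;-\omega_2,\;2\omega_3+3\omega_2).
\end{equation}
The rank one choice $g=(0,0,1)$ models a blend of diblock copolymers and homopolymers. Its 1-D minimizers were studied in \cite{CR,vGP}.

The closest earlier result on the order of the layers is \cite[Proposition B.6]{XD}. It proves the conjecture when $g_1,g_2,g_3\ge0$, by splitting $f$ into three blend matrices. This leaves out the Nakazawa--Ohta matrix at every composition. The remaining cases were tested numerically in \cite{XD} for $n\le8$. The closest result on the widths is the sufficiency of uniform widths for the Ren--Wei matrix \cite[Proposition 4.7]{RW2}.

\section{Optimal arrangement of charged balls}\label{sec:balls}

Pack the circle with $n$ balls of each type, those of type $i$ having diameter $\omega_i/n$. An \emph{arrangement} is the resulting word, read around the circle. Let the $k$-th ball have type $i_k$, diameter $d_k$ and center $x_k$. The potential energy is
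\begin{equation}\label{U}
U=\frac12\sum_{k,m}f_{i_ki_m}G(x_k-x_m).
\end{equation}
By \cite[Proposition 6.1]{XD}, the long range term of the corresponding layers is $2U/n^2$ plus a constant independent of the arrangement.

\subsection{Scalar charges}

The energy is linear in $f$, and an admissible $f$ is a sum of matrices $aa^{\rm T}$ with $a_1+a_2+a_3=0$. We therefore begin with real charges $a_i$.

Place the origin at a contact point. Let $N_i(x)$ count the centers of type $i$ in $[0,x]$, a center at $x$ itself being counted as $\frac12$. The \emph{level} of the $k$-th ball is
\[
y_k=\sum_ia_iN_i(x_k)-c,
\]
where $c$ is chosen so that $\sum_kd_ky_k=0$. Differences of levels do not depend on the diameters.

\begin{lemma}\label{lem:var}
For $f=aa^{\rm T}$,
\begin{equation}\label{var}
2U=\frac14\sum_i\omega_ia_i^2+V,\qquad V=\sum_kd_ky_k^2 .
\end{equation}
This holds for any numbers of types and balls, provided that the total charge is zero and $\omega_i$ is the total length of type $i$.
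\end{lemma}

\begin{proof}
Let $E(x)=-\sum_ka_{i_k}G'(x-x_k)$. Since $-G''=\delta-1$ and the total charge is zero, $E$ is a step function of mean zero with a jump $a_{i_k}$ at $x_k$, and $2U=\int_0^1E^2$. On the two halves of the $k$-th ball, $E$ equals $y_k\mp a_{i_k}/2$.
\end{proof}

Thus we must minimize the variance $V$ of the levels. Write $V=\sum_i\omega_ir_i^2$, where $r_i$ is the root mean square of the $n$ levels of type $i$.

\begin{lemma}\label{lem:pair}
In every arrangement, $r_i+r_j\ge|a_l|/2$.
\end{lemma}

\begin{proof}
Around the circle, $N_i-N_j$ performs a closed walk on $\mathbb Z$. It steps up at balls of type $i$ and down at balls of type $j$. Each edge of $\mathbb Z$ is crossed equally often in both directions. Hence the balls of type $i$ can be paired with those of type $j$ so that $N_i-N_j$ has the same value at the two centers of each pair. Now
\[
a_iN_i+a_jN_j+a_lN_l=a_i(N_i-N_j)+a_l(N_l-N_j).
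\]
The number $N_l-N_j$ lies in $\mathbb Z$ at centers of type $i$, and in $\mathbb Z+\frac12$ at centers of type $j$. So paired levels differ by at least $|a_l|/2$. The triangle inequality in $\mathbb R^n$ gives the claim.
\end{proof}

\subsection{The lower bound}

Delete all letters of type $l$ from an arrangement, and let $D_l$ be the number of adjacent equal pairs in the remaining circular word. The numbers $D_1,D_2,D_3$ all vanish exactly for $(ABC)^n$ and its mirror image. Indeed, if they vanish, then one $B$ and one $C$ lie between consecutive $A$'s, and always in the same order because $B$ and $C$ alternate.

\begin{theorem}\label{thm:balls}
Let $f$ be admissible, and let $\lambda\ge0$ be its second smallest eigenvalue. For all $n\ge1$ and all $\{\omega_i\}$, every arrangement satisfies
\begin{equation}\label{bound}
U\ \ge\ \frac{S+T}8+\frac{\lambda}{48n}\sum_{l=1}^3(1-\omega_l)^2D_l ,
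\end{equation}
and $(ABC)^n$ has $U=(S+T)/8$. Hence the cyclic arrangement is a minimizer. If $f$ has rank two, it is the only one up to translation and reflection.
\end{theorem}

\begin{proof}
First let $f=aa^{\rm T}$. In the cyclic arrangement all balls of type $i$ have a common level $y_i^*$, with $\sum_i\omega_iy_i^*=0$ and $|y_i^*-y_j^*|=|a_i+a_j|/2=|a_l|/2$. Its variance is
\[
V^*=\sum_{i<j}\omega_i\omega_j(y_i^*-y_j^*)^2=T/4,
\]
so its energy is $(S+T)/8$. For any arrangement, Lemma \ref{lem:pair} says that the three intervals $[y_i^*-r_i,y_i^*+r_i]$ meet pairwise. They therefore have a common point $t$, and
\[
V=\sum_i\omega_ir_i^2\ge\sum_i\omega_i(y_i^*-t)^2=V^*+t^2 .
\]
By linearity, $U\ge(S+T)/8$ for every admissible $f$, with equality for $(ABC)^n$.

We next improve this for $a=(1,-1,0)$, where $V^*=\omega_3(1-\omega_3)/4$. Let $\delta=\operatorname{dist}(c,\mathbb Z)$. Levels of type $C$ lie in $\mathbb Z-c$, so their modulus is at least $\delta$. The other levels lie in $\mathbb Z+\frac12-c$. All elements of this set have modulus at least $\frac12-\delta$, and all but at most one have modulus at least $\frac12+\delta$.

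After $C$ is deleted there are $D_3/2$ pairs $AA$ and as many pairs $BB$. The two levels in such a pair differ, and each ball belongs to at most two pairs. Hence at least $D_3/4$ balls of each of the types $A$ and $B$ have $y_k^2\ge(\frac12-\delta)^2+2\delta$. With $\tau=D_3/(4n)\le\frac12$ and $\delta_0=(1-\omega_3)/2$, we obtain
\begin{align*}
V-V^*&\ge(1-\omega_3)\big((\tfrac12-\delta)^2+2\delta\tau\big)+\omega_3\delta^2-V^*\\
&=(\delta-\delta_0+2\delta_0\tau)^2+4\delta_0^2\tau(1-\tau)\ \ge\ \frac{(1-\omega_3)^2D_3}{8n}.
\end{align*}
So $U$ exceeds its cyclic value by at least $(1-\omega_3)^2D_3/(16n)$. The analogous bounds hold for $a=(0,1,-1)$ and $a=(1,0,-1)$. As in \cite{XD}, we combine these three blend matrices. Their sum is $3I-\vec1\,\vec1^{\rm T}$, and $f-\frac\lambda3(3I-\vec1\,\vec1^{\rm T})$ is admissible. Now \eqref{bound} follows by linearity.
\end{proof}

\section{Limits of the optimality of the cyclic arrangement}\label{sec:limits}

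\subsection{Interaction strength matrix}

\begin{proposition}\label{prop:psd}
Let $f$ be symmetric with $f\vec1=\vec0$, but not positive semi-definite. For fixed $\{\omega_i\}$, there are arbitrarily large $n$ for which $(ABC)^n$ does not minimize $U$.
\end{proposition}

\begin{proof}
Let $N=(N_1,N_2,N_3)$, with mean $\bar N$. By linearity in $f$, we have $2U=\int_0^1(N-\bar N)^{\rm T}f(N-\bar N)$, and the cyclic value is $(S+T)/8$ for all $n$. Choose an integer vector $v\perp\vec1$ with $v^{\rm T}fv<0$, and an integer $b>\max_i|v_i|$. Let $W_\pm$ be words with $b\pm v_i$ letters of type $i$, and consider $W_+^pW_-^p$. Modulo multiples of $\vec1$, we have $N(x)=p\,t(x)v+O(1)$, where $t$ rises linearly from $0$ to $1$ and then falls linearly to $0$. Thus $2U=p^2v^{\rm T}fv/12+O(p)\to-\infty$.
\end{proof}

\subsection{Numbers of types and of balls}

Consider $M$ types, with $n_i\ge1$ balls of type $i$, each of diameter $\omega_i/n_i$. Admissibility now means that $f$ is positive semi-definite and $\sum_jf_{ij}n_j=0$ for all $i$. Call an arrangement \emph{universal} if it minimizes \eqref{U} for all admissible $f$ and all $\{\omega_i\}$.

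\begin{theorem}\label{thm:types}
For $M\ge3$, a universal arrangement exists if and only if $M=3$ and $n_1=n_2=n_3$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:balls}. Conversely, take a universal arrangement and two types $i\ne j$. Give them charges $a_i=n_j$ and $a_j=-n_i$, and make the other types neutral. Let $\omega_i,\omega_j\to0$ while the other fractions have positive limits. Then $V$ tends to a positively weighted variance of the levels of the neutral balls. This limit is zero for an arrangement in which the neutral balls are consecutive, so it is zero for the universal one. Hence all neutral balls have the same level. In other words,
\begin{equation}\label{runs}
\text{each maximal run of letters from $\{i,j\}$ contains them in the ratio $n_i:n_j$.}
\end{equation}

Consider a maximal block of letters $i$. By \eqref{runs}, every type $j\ne i$ is one of its two neighbors. So $M=3$, and the two neighbors of each block have different types. The blocks therefore follow a cyclic order. Applying \eqref{runs} to adjacent blocks shows that the arrangement is $(A^pB^qC^r)^k$, up to reflection.

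Suppose $p\ge2$, and take charges $(q,-p,0)$. Shift the levels so that those of type $A$ have mean zero. Then those of type $B$ also have mean zero, and all $C$ balls have level $y=-pq/2$. The variance is $\omega_3(1-\omega_3)y^2$ plus a term depending only on the levels of types $A$ and $B$. Move each $C$ block past the next single $A$. This leaves those levels unchanged and replaces $y$ by $q-pq/2$, which has smaller modulus. This contradicts universality. Thus $p=1$, and likewise $q=r=1$.
\end{proof}

\begin{remark}
For four types it does not help to let the cyclic order depend on the parameters. Take $n\ge2$ balls of each type, of equal size, with charges $(1,-1,3,-3)$. Up to symmetry the cyclic arrangements are $(ABCD)^n$, $(ABDC)^n$ and $(ACBD)^n$, with $V=\frac14$, $1$ and $\frac54$. In $(BA)^{n-1}A(DC)^nB$, all levels agree except two, which are higher by $1$. This gives $V=\frac1{2n}(1-\frac1{2n})<\frac14$.
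\end{remark}

\subsection{Kernel of the long range term}\label{sec:kernel}

Xu and Du suggest replacing $G$ by fractional or screened kernels \cite[Section 7]{XD}. For an even periodic kernel $K$, let $U_K=\sum_{k<m}f_{i_ki_m}K(x_k-x_m)$. Self-interactions are omitted because they do not depend on the arrangement.

\begin{definition}
The kernel $K$ \emph{favors the cyclic order} if, for $n=2$, the arrangement $ABCABC$ minimizes $U_K$ for all admissible $f$ and all $\{\omega_i\}$.
\end{definition}

We use two competitors that tie with $ABCABC$ when $K=G$. The first tie is a case of \cite[Proposition B.4]{XD}. For $a=(1,-1,0)$ and $\omega=(\frac13,\frac13,\frac13)$, the energy of $ABABCC$ minus that of $ABCABC$ is
\[
\Lambda_1(K)=-K(\tfrac16)+4K(\tfrac13)-3K(\tfrac12).
\]
For the second, take $a=(1,2,-3)$ and $\omega=(\frac14,\frac12,\frac14)$. In units of $\frac1{16}$, the centers of $ABCABC$ are $-2,1,4,6,9,12$, and those of $ABCBAC$ are $-2,1,4,7,10,12$. The energy of the latter minus that of the former is
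\[
\Lambda_2(K)=K(\tfrac4{16})-4K(\tfrac5{16})+4K(\tfrac6{16})+4K(\tfrac7{16})-5K(\tfrac8{16}).
\]
A kernel that favors the cyclic order must have $\Lambda_1(K)\ge0$ and $\Lambda_2(K)\ge0$.

For $t>0$, the kernel of $(t^2-\Delta)^{-1}$ is
\[
Y_t(x)=\frac1{2t}\sum_{m\in\mathbb Z}e^{-t|x+m|}=\frac{\cosh t(x-\frac12)}{2t\sinh(t/2)},\qquad 0\le x\le1 .
\]

\begin{lemma}\label{lem:tests}
Both $\Lambda_1$ and $\Lambda_2$ vanish on constants and on $G$. For every $t>0$, we have $\Lambda_1(Y_t)<0<\Lambda_2(Y_t)$.
\end{lemma}

\begin{proof}
For $K(x)=\cosh t(x-\frac12)$, the addition formulas give
\[
\Lambda_1(K)=-2\big(\cosh\tfrac t6-1\big)^2,\qquad
\Lambda_2(K)=2\big(\sinh\tfrac t8-2\sinh\tfrac t{16}\big)^2 .
\]
Both are nonzero for $t>0$. Both are $O(t^4)$ as $t\to0$, so the functionals vanish on $1$ and on $(x-\frac12)^2$.
\end{proof}

Let $G_s$ be the kernel of $(-\Delta)^{-s}$, with mean zero and Fourier coefficients $|2\pi m|^{-2s}$ for $m\ne0$.

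\begin{theorem}\label{thm:frac}
For $s>0$, the kernel $G_s$ favors the cyclic order if and only if $s=1$. No screened kernel $Y_t$ favors it.
\end{theorem}

\begin{proof}
Theorem \ref{thm:balls} covers $G_1=G$, and Lemma \ref{lem:tests} covers $Y_t$. Put $\chi=0$ if $0<s<1$, and $\chi=1$ if $1<s<2$. The standard formula
\[
\mu^{-s}=\frac{2\sin\pi s}\pi\int_0^\infty t^{1-2s}\Big(\frac1{\mu+t^2}-\frac\chi\mu\Big)dt,\qquad\mu>0,
\]
gives
\[
G_s=\frac{2\sin\pi s}\pi\int_0^\infty t^{1-2s}\big(Y_t-t^{-2}-\chi G\big)\,dt .
\]
Indeed, this integral converges in $L^1$ and locally uniformly on $(0,1)$, and the Fourier coefficients agree. By Lemma \ref{lem:tests}, $\Lambda_1(G_s)<0$ for $0<s<1$, and $\Lambda_2(G_s)<0$ for $1<s<2$. For $s\ge2$, Appendix \ref{app:large} gives parameters for which $ABCBAC$ has lower energy than $ABCABC$.
\end{proof}

The two tests have opposite signs on every mixture of exponentials. This lets us exclude corrections that have no sign or monotonicity. Consider a pair potential $-\alpha r/2+R(r)$ on the line, where $\alpha\ge0$, the function $R$ is continuous on $(0,\infty)$, and
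\begin{equation}\label{Rbound}
|R(r)|\le C\min\{r^{-p_0},r^{-p_1}\}\qquad\text{for some }1\le p_0<p_1 .
\end{equation}
On a circle of length $L$, rescaled to unit length, it produces the kernel
\[
K_L(x)=\alpha LG(x)+\sum_{m\in\mathbb Z}R(L|x+m|).
\]

\begin{theorem}\label{thm:short}
Under these assumptions, $K_L$ favors the cyclic order for every $L>0$ if and only if $R\equiv0$.
\end{theorem}

\begin{proof}
If $R\equiv0$, apply Theorem \ref{thm:balls}. Conversely, suppose that $\Lambda_\nu(K_L)\ge0$ for $\nu=1,2$ and all $L$. For $p_0<p<p_1$, set
\[
\mathcal M(p)=\int_0^\infty R(r)r^{p-1}\,dr,\qquad Z_p(x)=\sum_{m\in\mathbb Z}|x+m|^{-p}.
\]
Both converge absolutely, the latter for $0<x<1$. Since $\Lambda_\nu(G)=0$, Fubini's theorem yields
\[
0\le\int_0^\infty\Lambda_\nu(K_L)L^{p-1}\,dL=\mathcal M(p)\,\Lambda_\nu(Z_p),\qquad\nu=1,2.
\]
But $Z_p$ is a positive multiple of $\int_0^\infty t^pY_t\,dt$, so $\Lambda_1(Z_p)<0<\Lambda_2(Z_p)$. Hence $\mathcal M=0$ on $(p_0,p_1)$. As $\mathcal M$ is holomorphic in the strip $p_0<\operatorname{Re}p<p_1$, it vanishes there. For fixed real $p$ in this range, the integrable function $u\mapsto R(e^u)e^{pu}$ thus has zero Fourier transform. So $R\equiv0$.
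\end{proof}

\begin{remark}
The comparisons with scalar charges in this section are strict and involve finitely many balls. They therefore persist for nearby admissible matrices of maximal rank.
\end{remark}

\section{Layer widths of local minimizers}\label{sec:widths}

We return to \eqref{J}, with $f$ admissible. Fix a pattern $i_1\cdots i_N$. Its width vectors form the convex set given by $\ell_k>0$ and $\sum_{k:\,i_k=i}\ell_k=\omega_i$. On this set the short range term is constant, and we write $\mathcal L(\ell)$ for the long range term. We call $\ell$ \emph{locally optimal} if it is a local minimizer of $\mathcal L$ on this set.

\begin{remark}\label{rem:local}
Every volume-constrained $L^1$ local minimizer of $J$ has locally optimal widths. The converse holds if the $c_{ij}$ satisfy strict triangle inequalities. In fact, a nearby configuration either has the same pattern and nearby interfaces, or has additional layers inserted. An insertion raises the short range term by at least a fixed positive amount, whereas the long range term is continuous in $L^1$.
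\end{remark}

\subsection{Arbitrary patterns}

We use the following facts about cubic polynomials, due to Ahmadi and Zhang \cite[Section 3.1, Theorems 3.1 and 4.3]{AZ}.

\begin{lemma}\label{lem:AZ}
Let $Q$ be a polynomial of degree at most three on $\mathbb R^d$, with homogeneous cubic part $Q_3$.
\begin{enumerate}[label=(\roman*)]
\item The local minimizers of $Q$ form a convex set, on which $Q$ is constant.
\item If $z$ is a local minimizer and $\nabla^2Q(z)h=0$, then $\nabla Q_3(h)=0$.
\end{enumerate}
\end{lemma}

The function $\mathcal L$ is in general quartic. It becomes cubic once the mean of the electric field is treated as a free variable.

\begin{proposition}\label{prop:convex}
For any pattern, the locally optimal width vectors form a convex set, on which $\mathcal L$ is constant. If this set is nonempty, it contains a vector invariant under all rotations and reflections that preserve the pattern.
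\end{proposition}

\begin{proof}
Choose vectors $\vec a_i\in\mathbb R^2$ with $\vec a_i\cdot\vec a_j=f_{ij}$, so that $\sum_i\vec a_i=\vec0$. As in \cite[Appendix D]{XD}, integration by parts gives $\mathcal L=\int_0^1|\vec w|^2$, where $\vec w$ is periodic, $\vec w\,'=\vec a_i/\omega_i$ on $\Omega_i$, and $\int_0^1\vec w=\vec0$.

Drop the last condition, and let the value $\vec w_0$ at the start of the first layer be free. With $q_k=\ell_k/\omega_{i_k}$, the values at the interfaces satisfy $\vec w_k=\vec w_{k-1}+q_k\vec a_{i_k}$, and
\begin{equation}\label{P}
P:=\int_0^1|\vec w|^2=\sum_k\frac{\omega_{i_k}q_k}3\big(|\vec w_{k-1}|^2+\vec w_{k-1}\cdot\vec w_k+|\vec w_k|^2\big).
\end{equation}
This is a cubic polynomial in $(q,\vec w_0)$. Under the volume constraints it equals $\mathcal L(\ell)+|\vec w_0-\vec b(\ell)|^2$, where $\vec b$ is continuous. Hence its local minimizers with positive widths are exactly the points with $\ell$ locally optimal and $\vec w_0=\vec b(\ell)$.

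The first assertion now follows from Lemma \ref{lem:AZ}-(i), applied on the affine space defined by the volume constraints. The symmetries of the pattern permute the widths and preserve $\mathcal L$. Averaging over them proves the second assertion.
\end{proof}

The candidates in \cite[Section 6.1]{XD} were evaluated under symmetry assumptions suggested by numerics. Proposition \ref{prop:convex} shows that imposing the symmetries of a pattern on its widths never loses the energy value of a local minimizer.

\subsection{The cyclic pattern}

With $T$ as in \eqref{ST}, define
\[
\Gamma=g_1g_2+g_1g_3+g_2g_3,\qquad\kappa_l=(1-\omega_l)g_l+T .
\]
Here $\Gamma$ is the Gram determinant of $\vec a_1,\vec a_2$. If $f$ has rank two, then $\Gamma$, $S$ and $T$ are positive.

\begin{theorem}\label{thm:widths}
Let $f$ be admissible of rank two, and let $n\ge1$. The pattern $(ABC)^n$ has a locally optimal width vector if and only if
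\begin{equation}\label{crit}
\Gamma\,(\kappa_1+\kappa_2+\kappa_3)>2\kappa_1\kappa_2\kappa_3\,\sin^2\frac{\pi\lfloor n/2\rfloor}n .
\end{equation}
In that case the uniform widths are the only locally optimal ones.
\end{theorem}

\begin{proof}
\emph{Step 1: coordinates with nearest neighbor coupling.}
Indices of $\vec a$, $\omega$, $g$ and $\kappa$ are read modulo $3$. Since \eqref{P} is homogeneous, we may rescale so that the $q_k$ of each type sum to $n$. Expand $\vec w_k$ in the basis $\vec a_k,\vec a_{k+1}$, and call its second coefficient $-z_k$. Since $\vec w_k-\vec w_{k-1}$ is parallel to $\vec a_k$, we obtain
\begin{equation}\label{z}
\vec w_k=z_{k+1}\vec a_k-z_k\vec a_{k+1},\qquad q_k=z_{k-1}+z_k+z_{k+1},\qquad k\in\mathbb Z/3n\mathbb Z.
\end{equation}
This identifies the constrained variables $(q,\vec w_0)$ with the hyperplane $\sum_kz_k=n$. Substitution in \eqref{P}, carried out in Appendix \ref{app:cubic}, gives
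\begin{equation}\label{cubic}
P(z)=\sum_k\big(\alpha_kz_k^3+\beta_{k,k+1}z_k^2z_{k+1}+\beta_{k+1,k}z_{k+1}^2z_k\big),
\end{equation}
where the coefficients depend only on the types:
\[
\alpha_i=\omega_ig_i+S/3,\qquad\beta_{ij}=\omega_ig_i+(1-\omega_l)g_l .
\]

\emph{Step 2: sequences of period three.}
Let $z_k^*=(1-\omega_k)/2$. Then $q_k=1$, and the mean of the field is $\sum_{k=1}^3z^*_{k+2}\vec w_k$, which vanishes by \eqref{z}. So $z^*$ is the uniform configuration. The values of the field at the midpoints of layers of types $i$ and $j$ differ by $\pm\vec a_l/2$. The variance within a layer of type $i$ is $f_{ii}/12$. Hence the energy per period is
\[
P_*=\frac S{12}+\frac T4=\frac{\kappa_1+\kappa_2+\kappa_3}{12}>0 .
\]
Any sequence of period three can be written as $z=\sigma z^*+u$, with $u_1+u_2+u_3=0$. By \eqref{z}, it has $q_k=\sigma$, and $u$ adds the same vector $\vec c=u_2\vec a_1-u_1\vec a_2$ to every $\vec w_k$. Therefore
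\begin{equation}\label{per3}
P(z)/n=P_*\sigma^3+\sigma|\vec c\,|^2 .
\end{equation}
The gradient $\nabla P(z^*)$ has period three, and \eqref{per3} shows that all its entries are $3P_*$. Thus $z^*$ is a critical point on the hyperplane.

\emph{Step 3: the Hessian at $z^*$.}
Write $H(z)=\nabla^2P(z)$. If $z$ has period three, $H(z)$ splits into Hermitian $3\times3$ blocks $H_\theta(z)$. These act on sequences with $h_{k+3}=e^{{\rm i}\theta}h_k$, where $\theta\in\frac{2\pi}n\mathbb Z$. The block $H_0(z)$ is the Hessian of \eqref{per3} in $(z_1,z_2,z_3)$. By \eqref{cubic}, $H_\theta(z)$ is obtained from it by multiplying the entries $(3,1)$ and $(1,3)$ by $e^{{\rm i}\theta}$ and $e^{-{\rm i}\theta}$.

The change of variables $(z_1,z_2,z_3)\mapsto(\sigma,u_1,u_2)$ has determinant $\pm1$. So \eqref{per3} shows that $H_0(z^*)$ is positive definite, with determinant $6P_*\cdot4\Gamma$. Its off-diagonal entries are
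\[
2\beta_{ij}z_i^*+2\beta_{ji}z_j^*=\omega_i(1-\omega_i)g_i+\omega_j(1-\omega_j)g_j+(1-\omega_l^2)g_l=\kappa_l .
\]
The only term of $\det H_\theta(z^*)$ that depends on $\theta$ is $2\kappa_1\kappa_2\kappa_3\cos\theta$. Hence
\[
\det H_\theta(z^*)=2\Gamma(\kappa_1+\kappa_2+\kappa_3)-4\kappa_1\kappa_2\kappa_3\sin^2(\theta/2).
\]
The leading $2\times2$ block does not depend on $\theta$, so $H_\theta(z^*)$ is positive definite exactly when this determinant is positive. All modes with $\theta\notin2\pi\mathbb Z$ satisfy $\sum_kh_k=0$. We conclude that \eqref{crit} holds if and only if $H(z^*)$ is positive definite on $\{\sum_kh_k=0\}$. In that case $z^*$ is a strict local minimizer, and by Lemma \ref{lem:AZ}-(i) there is no other local minimizer.

\emph{Step 4: necessity, including the borderline case.}
Suppose that some width vector is locally optimal. By Proposition \ref{prop:convex}, $z^*$ is a local minimizer, so the restricted Hessian is positive semi-definite. It remains to exclude a null vector $h\ne0$.

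Choose $l$ for which $\omega_lg_l$ is smallest. Let $e_k=1$ for $k\equiv l\pmod3$, and $e_k=0$ otherwise. The vector $e-z^*$ is tangent to the hyperplane. As $P$ is a homogeneous cubic, Lemma \ref{lem:AZ}-(ii) gives
\begin{equation}\label{null}
h^{\rm T}H(e)h=h^{\rm T}H(z^*)h+2\,\nabla P(h)\cdot(e-z^*)=0 .
\end{equation}
We show that $H(e)$ is positive definite. The coupling between the two types other than $l$ vanishes at $e$. So every $H_\theta(e)$ is conjugate to $H_0(e)$ by a diagonal unitary matrix. At $e$ we have $\sigma=1$, and by \eqref{per3}, $H_0(e)$ is positive definite if $|\vec c\,|^2<3P_*$. Comparing \eqref{cubic} with \eqref{per3} gives $|\vec c\,|^2=\alpha_l-P_*$. The condition is therefore $\alpha_l<4P_*$, that is, $\omega_lg_l<T$. This holds because $T>0$ and
\[
T=\sum_i(1-\omega_i)\,\omega_ig_i\ge2\omega_lg_l .
\]
So \eqref{null} forces $h=0$, and \eqref{crit} follows from Step 3.
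\end{proof}

\subsection{Consequences for particular matrices}

\begin{corollary}\label{cor:poly}
For both matrices in \eqref{choices}, all $\{\omega_i\}$ and all $n$, the widths of $(ABC)^n$ are locally optimal if and only if they are uniform.
\end{corollary}

\begin{proof}
Both matrices are admissible \cite[Section 5.3]{XD}. We verify that $\Gamma>0$, and that \eqref{crit} holds with the sine replaced by $1$. Let $\Pi=\sum_{i<j}\omega_i\omega_j$.

For the Ren--Wei matrix, $\Gamma=\Pi$. Each $\omega_l(1-\omega_l)$ is at most $\min\{\Pi,\frac14\}$, and $T$ is a weighted average of these numbers. Thus $0<\kappa_l\le\min\{2\Pi,\frac12\}$, and $2\kappa_1\kappa_2\kappa_3\le2\Pi\min_l\kappa_l<\Gamma\sum_l\kappa_l$.

For the Nakazawa--Ohta matrix, put $b=\omega_2$ and $d=\omega_1\omega_3\le(1-b)^2/4$. Direct expansion gives $\Gamma=4\Pi+3b^2$, $T=2\Pi$, and
\[
\kappa_2=b(1-b)+2d,\qquad\kappa_1+\kappa_3=9b(1-b)+8d+6b^2\le2+5b .
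\]
It follows that
\[
\kappa_2(\kappa_1+\kappa_3)\le b(1-b)\big(2+5b+\tfrac52(1-b)\big)+4d\le7\Pi<2\Gamma .
\]
Hence $2\kappa_1\kappa_2\kappa_3\le\frac12\kappa_2(\kappa_1+\kappa_3)^2<\Gamma\sum_l\kappa_l$.
\end{proof}

\begin{remark}
The analytic comparison in \cite[Proposition 3.1]{XD} is between repetitions of $ABAC$ and cyclic patterns with uniform widths. By Corollary \ref{cor:poly}, no other cyclic configuration can be a global minimizer. For the parameters of that proposition and large $\gamma$, it follows without numerical optimization that no global minimizer is cyclic.
\end{remark}

\begin{corollary}\label{cor:fail}
Let $\omega_1=\omega_2=\omega_3$, and let $g$ be a positive multiple of $(\delta,\delta,1)$ with $\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item For even $n$, the pattern $(ABC)^n$ has locally optimal widths if and only if $\delta>1/22$.
\item If $\delta\le1/33$, then $J$ has no local minimizer with pattern $(ABC)^n$, for any $n\ge2$ and any tensions. The same holds for all nearby admissible matrices and volume fractions.
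\end{enumerate}
\end{corollary}

\begin{proof}
Since \eqref{crit} is homogeneous in $g$, take $g=(\delta,\delta,1)$. Then $\Gamma=\delta(2+\delta)$, $\kappa_1=\kappa_2=\frac29(1+5\delta)$ and $\kappa_3=\frac49(2+\delta)$. So \eqref{crit} becomes
\[
243\,\delta(1+2\delta)>8(1+5\delta)^2\sin^2\frac{\pi\lfloor n/2\rfloor}n .
\]
For even $n$ this is $(22\delta-1)(13\delta+8)>0$. For every $n\ge2$ the squared sine is at least $\frac34$, so the inequality requires $112\delta^2+61\delta-2>0$. This polynomial is strictly negative for $0<\delta\le1/33$. Part (ii) follows from Remark \ref{rem:local} and continuity.
\end{proof}

\section{Discussion}\label{sec:disc}

For the matrices in Corollary \ref{cor:fail}-(ii), the cyclic order is the unique ground state of the charged balls. Yet for $n\ge2$, the corresponding layers can lower their energy by an arbitrarily small exchange of volume. Inequality \eqref{crit} thus marks where the rigid ball picture of \cite{XD} stops describing stable lamellae.

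The results of Section \ref{sec:kernel} contrast with those for binary systems, where one structure is optimal for a large class of kernels. They concern optimality for all matrices and sizes at once. For a given screened or fractional kernel, it remains to find the matrices for which the cyclic arrangement is optimal.

We have not classified the stationary points of $J$ that are not local minimizers, nor have we determined its global minimizers. By Proposition \ref{prop:convex}, each pattern contributes at most one energy value to the global problem. A criterion like \eqref{crit} for a general pattern would tell which patterns need to be compared at all.

\appendix

\section{Fractional kernels with $s\ge2$}\label{app:large}

Take $n=2$ and scalar charges. Place the $C$ balls at $\pm\frac14$, one $A$ at $-\omega_2/4$ and one $B$ at $\omega_1/4$. The $m$-th Fourier coefficient of the charge of this pair $AB$ has imaginary part
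\[
o_m=a_1\sin\frac{\pi m\omega_2}2-a_2\sin\frac{\pi m\omega_1}2 .
\]
In $ABCABC$ the second pair is the translate of the first by $\frac12$. In $ABCBAC$ it is the translate of its mirror image. The Fourier coefficients of the two charge distributions therefore have equal real parts, and imaginary parts $(1+(-1)^m)o_m$ and $(1-(-1)^m)o_m$. Hence
\begin{equation}\label{diff}
U_{G_s}(ABCBAC)-U_{G_s}(ABCABC)=\frac4{(2\pi)^{2s}}\sum_{m\ge1}(-1)^{m+1}\frac{o_m^2}{m^{2s}} .
\end{equation}
Choose $a=(1,\sqrt3,-1-\sqrt3)$, and first evaluate the sum at $(\omega_1,\omega_2)=(\frac13,\frac23)$. Then $o_m=\sin\frac{\pi m}3-\sqrt3\sin\frac{\pi m}6$ has period $12$. One checks that $o_1=0$, that $o_m^2\le3$ for odd $m$, and that $o_2o_4=\frac32$. For $s\ge2$, the odd terms add up to at most
\[
3\cdot9^{-s}\sum_{m\ge3,\ m\text{ odd}}\Big(\frac3m\Big)^4=3\cdot9^{-s}\cdot81\Big(\frac{\pi^4}{96}-1\Big)<3\cdot9^{-s}\cdot\frac65 .
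\]
The terms $m=2$ and $m=4$ have total modulus at least
\[
2|o_2o_4|\,8^{-s}=3\cdot8^{-s}\ge3\cdot9^{-s}\cdot\frac{81}{64}.
\]
Since $\frac{81}{64}>\frac65$, the sum in \eqref{diff} is negative. It converges uniformly in $(\omega_1,\omega_2)$, so it remains negative at nearby fractions with $\omega_3>0$.

\section{Calculation of the cubic polynomial}\label{app:cubic}

The $k$-th summand of \eqref{P} is $\omega_k\int_0^{q_k}|\vec w_{k-1}+t\vec a_k|^2\,dt$. By \eqref{z}, the line of integration passes through $z_k\vec a_{k-1}$ and $-z_k\vec a_{k+1}$. Split the integral at these points, into pieces of signed lengths $z_{k-1}$, $z_k$ and $z_{k+1}$. Write $F_k=|\vec a_k|^2$, and use $\vec a_i\cdot\vec a_j=-g_l$. The three pieces are
\begin{align*}
\int_0^{z_{k-1}}|z_k\vec a_{k-1}-t\vec a_k|^2\,dt&=F_{k-1}z_k^2z_{k-1}+g_{k+1}z_kz_{k-1}^2+\tfrac13F_kz_{k-1}^3,\\
\int_0^{z_k}|z_k\vec a_{k-1}+t\vec a_k|^2\,dt&=\big(g_k+\tfrac13F_k\big)z_k^3,\\
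\int_0^{z_{k+1}}|-z_k\vec a_{k+1}+t\vec a_k|^2\,dt&=F_{k+1}z_k^2z_{k+1}+g_{k-1}z_kz_{k+1}^2+\tfrac13F_kz_{k+1}^3 .
\end{align*}
Multiply by $\omega_k$ and sum over $k$. The coefficient of $z_k^3$ is $\omega_kg_k+S/3$. For neighboring layers $k,k'$ of types $i,j$, the coefficient of $z_k^2z_{k'}$ is $\omega_iF_j+\omega_jg_l=\omega_ig_i+(1-\omega_l)g_l$. This proves \eqref{cubic}.

\end{document}
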